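# What an Ambiguous Sign Can Hide: Response Curves of Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When two paths in a qualitative probabilistic network disagree, inference returns the vacuous sign "?", although the network still restricts how the target can respond to its conditioning variables. We ask which response curves remain possible, and how many hidden nodes a given curve requires. We treat a binary target, conditioning variables that are roots with positive outgoing links, and no other evidence. One binary mediator produces exactly the curves that satisfy an explicit product inequality. This inequality governs binary networks of every size: if a curve violates it at most $N$ times in succession, and $N$ is least with this property, then $\log_2(N+1)\pm O(1)$ hidden binary nodes are necessary and sufficient. The result extends Markov's theorem on negations from truth values to probabilities, up to an additive constant. With a single three-valued hidden node allowed, the governing quantity is instead the total decrease of the curve. Consequently, no finite number of binary nodes can always replace such a node exactly.

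## 1 Ambiguous Influences

A qualitative probabilistic network (QPN) records only the direction of each influence in a Bayesian network. Inference multiplies signs along paths, and reports "?" when the paths disagree. Wellman [11, Theorem 6.2] observed that this report can understate what the network knows. Once a mediating node has been reduced, the sign "?" may admit distributions that no quantification of the original network produces.

His observation leaves open which distributions those are. Suppose that the probability of a response rises and falls as a dose increases. Could conflicting monotone influences account for the curve? If so, how many unobserved variables must be involved?

We answer both questions for a binary target, in the setting of Section 2. Section 3 describes exactly the curves of Wellman's three-node network with a binary mediator, and corrects his theorem in passing. Section 4 contains the main result: violations of the three-node criterion determine, within an additive constant, the size of the smallest binary network for any curve. Section 5 shows that multi-valued nodes obey a different law.

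Later work on ambiguity has mostly added information to the network, such as strengths of influences [10] or signs valid in the current state [2]. For dynamical systems, Yu and Sontag [12] identify the motifs that a non-monotonic response requires. Our concern is the whole shape of the curve, given the signs alone. The closest precedents we know are Cornfield's inequality [4] and Markov's theorem on negations [8], and we discuss each where it is used.

## 2 Response Networks

Let $K$ be a set of conditioning variables, and let $X$ be the set of their joint values, ordered coordinatewise. Everything below holds for any partially ordered set $X$, finite or not. Let $d$ be a binary target, and write $D$ for the event $d=1$. A *curve* is a function $f:X\to[0,1]$.

A link has sign $+$ if the conditional distribution of its head is nondecreasing in its tail, in the sense of first-order stochastic dominance, for all fixed values of the other predecessors. The sign $-$ is defined similarly, and "?" imposes nothing. We assert no synergies.

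**Definition 1 (response networks)** *A* response network *is a QPN on $K$, $d$, and finitely many* hidden *nodes with finite ordered domains. The nodes of $K$ have no predecessors, all links leaving $K$ have sign $+$, and $d$ has no successors. The network is* binary *if every hidden node is binary, and* signed *if it has no "?" link. It* realizes *$f$ if some conditional distributions obeying its signs give $\Pr(D\mid x)=f(x)$ for all $x\in X$.*

With one conditioning variable, negative links out of $K$ add nothing essential. We can reverse the order of values at their heads, which at worst replaces $f$ by $1-f$. With several conditioning variables, positivity is a real restriction.

Consider a chain $x_0<\dots<x_k$ in $X$, and put $p_i=f(x_i)$. Step $i$ is a *fall* if $p_{i-1}>p_i$. The *total fall* $F(f)$ is the supremum over chains of $\sum_i(p_{i-1}-p_i)^+$. Our second measure of non-monotonicity is multiplicative.

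**Definition 2 (obstructions)** *For $0\le j\le k$, let*

$$A_j=\prod_{\text{falls } i\le j}\frac{p_i}{p_{i-1}},\qquad B_j=\prod_{\text{falls } i>j}\frac{1-p_{i-1}}{1-p_i}.$$

*The chain is an* obstruction *if $A_j+B_j<1$ for some $j$. Obstructions are* successive *if the last point of each is at most the first point of the next. The* obstruction number *$N(f)$ is the supremum of the lengths of sequences of successive obstructions.*

Logarithms are natural unless a base is shown. Proofs appear in Appendix A.

## 3 Example: A Single Tradeoff

Let $T_m$ be the network with one hidden node $c$, having $m$ values, and links

$$K\xrightarrow{+}c,\qquad c\xrightarrow{-}d,\qquad K\xrightarrow{+}d.$$

For instance, a larger dose of a drug makes a response more likely, but also promotes antibodies that neutralize the drug. Reducing $c$ leaves a "?" link from $K$ to $d$.

For $m=2$, write $\beta=\Pr(c=1\mid x)$, $\alpha=\Pr(D\mid x,c=1)$, and $\gamma=\Pr(D\mid x,c=0)$. Then

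$$f=\alpha\beta+\gamma(1-\beta),\tag{1}$$

where $\alpha,\beta,\gamma$ are nondecreasing and $\alpha\le\gamma$.

**Theorem 3.1** *$T_2$ realizes $f$ if and only if $f$ has no obstruction.*

Necessity comes from iterating the inequality of Cornfield et al. [4]: a binary factor can explain a risk ratio only if its prevalence changes by at least that ratio. (See [6] for later forms.) We apply it to $D$ before the index $j$, and to the complement of $D$ after it. The theorem says that nothing else is required.

**Corollary 3.2** *On a chain of at most three values, $T_2$ realizes every curve. On a chain of four values, it fails to realize $(p_0,p_1,p_2,p_3)$ exactly when*

$$p_0>p_1,\qquad p_2>p_3,\qquad \frac{p_1}{p_0}+\frac{1-p_2}{1-p_3}<1.$$

This corrects [11, Theorem 6.2], which asserts a loss of information as soon as the conditioning variable is non-binary. For a binary target, four values are needed. The curve offered there as impossible, $(\frac23,\frac13,\frac23,\frac13)$, lies exactly on the boundary and is realized as follows.

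| | $x_0$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| $\beta$ | 0 | 1/2 | 1/2 | 1 |
| $\gamma$ | 2/3 | 2/3 | 1 | 1 |
| $\alpha$ | 0 | 0 | 1/3 | 1/3 |

The bound $\alpha_3\ge1/2$ in that proof should read $\alpha_3\ge1/3$. The phenomenon Wellman identified is nevertheless real, since $(p,1-p,p,1-p)$ is impossible for every $p>2/3$.

For curves confined to a narrow range, the criterion has a simple meaning. Define

$$J(q,r)=q\log\frac{q+r}{q}+r\log\frac{q+r}{r}.$$

**Corollary 3.3** *Suppose $0<p_-\le f\le p_+<1$. For $T_2$ to realize $f$, it is sufficient that $F(f)\le J(p_-,1-p_+)$ and necessary that $F(f)\le J(p_+,1-p_-)$.*

As the range shrinks to a point $p$, both bounds tend to $-p\log p-(1-p)\log(1-p)$. Thus the total fall that a binary mediator can sustain near $p$ is the entropy of the target.

## 4 Binary Networks

### 4.1 Counting Obstructions

A large network can combine many tradeoffs, in series and in parallel, with noise at every node. One might expect each new topology to bring its own inequalities. Up to a constant number of nodes, the inequality for $T_2$ accounts for them all.

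**Theorem 4.1** *Let $f$ be a curve, and let $N=N(f)$.*

*(a) If $N$ is finite, then $f$ is realized by a signed binary response network with $\lceil\log_2(N+1)\rceil+1$ hidden nodes. It is also realized by $T_m$ with $m=2(N+1)$.*

*(b) If a binary response network with $n$ hidden nodes realizes $f$, then $N+1\le2^{n+13}$. If $T_m$ realizes $f$, then $N+1\le2^{13}m$.*

Hence a curve is realized by some binary response network exactly when $N(f)$ is finite. The least number of hidden nodes is then $\log_2(N(f)+1)\pm O(1)$. Part (b) permits "?" links out of hidden nodes, so such links never save more than fourteen nodes. We have not tried to optimize the constant 13.

### 4.2 Relation to Inversion Complexity

Markov [8] proved that a Boolean function with total fall $F$ needs exactly $\lceil\log_2(F+1)\rceil$ negations in a circuit. His theorem has been extended to approximation [1], to multi-valued logic [7], and to randomized circuits with bounded error [9]. In those results the function to be computed takes discrete values. Here the probabilities themselves must be produced.

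For a curve with values in $\{0,1\}$, a chain is an obstruction exactly when it contains two falls. So $N=\lfloor F/2\rfloor$, and for $F\ge1$ the count in part (a) is Markov's $\lceil\log_2(F+1)\rceil$. The construction borrows his idea of computing the binary digits of a monotone counter.

The lower bound needs a different argument. Counting the changes of hidden state along a chain bounds only $F(f)$. But near $0$ or $1$, a curve can have many obstructions and very little total fall. We instead write the event $D$ as a union of $2^n$ events, each the intersection of a growing event with an independent shrinking one. A charging argument then shows that each of these accounts for a bounded number of obstructions on average, however small the probabilities become.

## 5 Multi-Valued Nodes

### 5.1 Total Fall

If hidden nodes may have more than two values, the counting bound becomes essentially sharp.

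**Theorem 5.1** *If a response network whose hidden nodes have $M$ joint configurations realizes $f$, then $F(f)\le M-1$. Conversely, if $F=F(f)$ is finite, then $f$ is realized by a signed response network with one three-valued hidden node and $\lceil\log_2(\lfloor F\rfloor+1)\rceil+2$ binary hidden nodes.*

The additional power comes from the *band network*. It has a three-valued node $c$, a binary node $c'$, and links

$$K\xrightarrow{+}c,\qquad c\xrightarrow{+}c',\qquad c\xrightarrow{+}d,\qquad c'\xrightarrow{-}d.$$

Its target can test whether $c$ takes its middle value. The node $c$ has two successors, so it is not eligible for reduction in Wellman's sense. By Theorem 4.1, the many-valued mediator of $T_m$ has no comparable advantage.

### 5.2 The Cost of Binary Variables

Carter [3] showed that link reversal is unsound for non-binary variables, and suggested recoding them as binary as one remedy. The next result measures what can be lost by using only binary hidden nodes. A binary/ternary gap of a different kind, for hidden variables in constraint networks, was found by Dechter [5].

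**Theorem 5.2** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/16$, put $n_\varepsilon=\log_2\dfrac1{\varepsilon\log(1/\varepsilon)}$.*

*(a) Every curve realized by the band network is uniformly within $\varepsilon$ of a curve realized by a signed binary response network with at most $n_\varepsilon+C$ hidden nodes.*

*(b) For some curve on a finite chain realized by the band network, every binary response network achieving uniform error at most $\varepsilon$ has at least $n_\varepsilon-C$ hidden nodes.*

*Moreover, on the natural numbers, the curve $\frac12,\frac18,\frac14,\frac1{16},\frac18,\frac1{32},\dots$ is realized by the band network but by no binary response network.*

### 5.3 Open Questions

Theorem 4.1 leaves an additive gap, and we have no exact formula for the least number of nodes. We also lack an exact criterion for $T_m$ when $m\ge3$. Our results do not cover multi-valued targets or conditioning on further evidence. The latter would be needed to describe in the same way the information lost in link reversal.

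## 6 Algorithmic Complexity

Although $N(f)$ is defined by a search over chains, it is easy to find for a single conditioning variable.

**Proposition 6.1** *If $X$ is a chain of $k$ values, then $N(f)$ can be computed with $O(k)$ arithmetic operations and comparisons.*

One pass over a table of probabilities therefore decides whether one binary mediator can explain it. The same pass estimates, within an additive constant, how many hidden binary nodes any response network would need.

## 7 Summary

In a response network, an ambiguous sign conceals a limited capacity for oscillation. For binary networks that capacity is measured by the obstruction number, and for general networks by the total fall. In both cases the number of hidden configurations needed is one plus the measure, up to a constant factor. A single three-valued node is enough to pass from the first regime to the second.

## A Proofs

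### A.1 One Mediator

**Lemma A.1** *$T_2$ realizes $f$ if and only if there is a function $\beta:X\to[0,1]$ such that, for all $x<y$, the values $p=f(x)$, $p'=f(y)$, $b=\beta(x)$, $b'=\beta(y)$ satisfy*

$$b\le b',\qquad p(1-b')\le p'(1-b),\qquad(1-p')b\le(1-p)b'.\tag{2}$$

**Proof** Given a realization, we have $b\le b'$ and hence $b(1-b')\le b'(1-b)$. Expanding $p$ and $p'$ by (1), and comparing term by term, gives the other two inequalities.

Conversely, put

$$\gamma=\min\Big\{1,\frac f{1-\beta}\Big\},\qquad\alpha=\max\Big\{0,1-\frac{1-f}\beta\Big\},$$

with $\gamma=1$ where $\beta=1$ and $\alpha=0$ where $\beta=0$. Where $f\le1-\beta$, we have $\alpha=0$ and $\gamma(1-\beta)=f$. Where $f\ge1-\beta$, we have $\gamma=1$ and $\alpha\beta=f+\beta-1$. Thus (1) holds and $\alpha\le\gamma$. By (2), both $\alpha$ and $\gamma$ are nondecreasing. □

**Proof of Theorem 3.1**

*(only if):* Multiplying the inequalities (2) along a chain gives $1-\beta(x_j)\le A_j$ and $\beta(x_j)\le B_j$. Hence $A_j+B_j\ge1$.

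*(if):* Along a chain we define numbers $b_i$, starting from $b_0=0$. Call index $i$ *low* if $b_i\le1-p_i$, and *high* otherwise. For a fall, write $\rho_i=(1-p_{i-1})/(1-p_i)$. Set

$$b_i=\begin{cases}b_{i-1}&\text{if step $i$ is not a fall,}\\ 1-(1-b_{i-1})\,p_i/p_{i-1}&\text{if it is a fall and $i-1$ is low,}\\ b_{i-1}/\rho_i&\text{if it is a fall and $i-1$ is high.}\end{cases}\tag{3}$$

The recursion *fails* if $b_{i-1}>\rho_i$ in the third case.

Every successful step stays in $[0,1]$ and satisfies (2). This is clear in the first case. In the second case, the middle inequality of (2) is an equality. The last inequality is affine in $b_{i-1}$, and holds at $b_{i-1}=0$ and at $b_{i-1}=1-p_{i-1}$. In the third case, the last inequality is an equality. The middle one is affine in $b_{i-1}$, and holds at $1-p_{i-1}$ and at $\rho_i$.

A successful step from a high index leads to a high index. Suppose the recursion fails at step $i$, and let $j$ be the first high index. All falls up to $j$ used the second case, so $b_j=1-A_j$. All later falls used the third, so failure means

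$$b_j>\prod_{\text{falls }j<i'\le i}\rho_{i'}\ge B_j.$$

Thus the recursion can fail only on an obstruction.

If there is no obstruction, let $\beta(y)$ be the supremum of the final value of (3) over all chains ending at $y$. Take $x<y$ and a chain ending at $x$ with final value $b$. Extending the chain by $y$ gives a value $b'\le\beta(y)$ satisfying (2). Increasing $b'$ preserves (2), so the pair $(b,\beta(y))$ satisfies it. Letting $b$ tend to $\beta(x)$ verifies the hypothesis of Lemma A.1. □

**Proof of Corollary 3.2** An obstruction has a fall on each side of $j$. We may trim it so that it begins and ends with a fall. It must also contain a strict rise, because a nonincreasing curve is realized with $\alpha=0$, $\beta=1-f$, $\gamma=1$. It therefore has at least four points. With exactly four, its steps are fall, rise, fall, and $A_j+B_j<1$ is the displayed inequality. Conversely, the displayed conditions give $A_1+B_1<1$. □

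**Proof of Corollary 3.3** Suppose that $f\ge q>0$ and $1-f\ge r>0$ on an obstruction. Let $s$ and $s'$ be its summed falls before and after $j$. Then $A_j\ge e^{-s/q}$ and $B_j\ge e^{-s'/r}$. Since $A_j+B_j<1$, Gibbs' inequality gives

$$s+s'\ge q\log(1/A_j)+r\log(1/B_j)>J(q,r).\tag{4}$$

This proves sufficiency.

For necessity, put $q=p_+$ and $r=1-p_-$. At a fall, (2) gives

$$(p-p')(1-b)\le q(b'-b),\qquad(p-p')b'\le r(b'-b).$$

Hence $b<b'$ and $p-p'\le\int_b^{b'}\min\{q/(1-t),\,r/t\}\,dt$. Along a chain these intervals of integration do not overlap, and the integral over $[0,1]$ is $J(q,r)$. □

### A.2 The Upper Bound

**Lemma A.2** *Let $h:X\to\{0,\dots,2^r-1\}$ be nondecreasing. Suppose a response network $G$ realizes the restriction of $f$ to each level set of $h$. Then $f$ is realized after adding $r$ binary hidden nodes and some signed links to $G$.*

**Proof** Add nodes $s_1,\dots,s_r$, with $s_i=1$ exactly when

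$$h(x)-\sum_{j<i}2^{r-j}s_j\ge2^{r-i}.$$

This rule is nondecreasing in $x$ and nonincreasing in each $s_j$. It makes $s=\sum_i2^{r-i}s_i$ equal to $h(x)$.

Link $K$ and all the $s_i$ to $d$ and to every hidden node of $G$. Such a node takes its largest value if $s<h(x)$ and its smallest value if $s>h(x)$. If $s=h(x)$, it follows its distribution in the realization on that level set. These distributions are nondecreasing in $x$, nonincreasing in each $s_i$, and obey the old signs. Since $s=h(x)$ surely, they realize $f$. □

**Proof of Theorem 4.1(a)** Let $h(x)$ be the largest number of successive obstructions all of whose points are at most $x$. This is a nondecreasing function into $\{0,\dots,N\}$. An obstruction from $x$ to $y$ forces $h(y)>h(x)$, so no level set contains one. By Theorem 3.1, $T_2$ realizes $f$ on each level set. Lemma A.2 gives the binary network.

For $T_{2(N+1)}$, let the mediator be $c=2h(x)+c_0$, where $c_0$ is the binary mediator on the level set of $x$. Let $\Pr(D\mid x,c)$ be $1$ if $\lfloor c/2\rfloor<h(x)$, and $0$ if $\lfloor c/2\rfloor>h(x)$. Otherwise let it be $\gamma(x)$ for even $c$ and $\alpha(x)$ for odd $c$. All three signs hold. □

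### A.3 The Lower Bound

Let $t$ range over an interval $[0,L]$. A *rectangle* is a family of events $R(t)=\mathcal U(t)\cap\mathcal V(t)$, where $\mathcal U$ grows with $t$, $\mathcal V$ shrinks with $t$, and the two families are independent of each other. We require their probabilities $U(t)$ and $V(t)$ to be positive, continuous, and piecewise polynomial. A function $g$ is *$m$-covered* if

$$g(t)=\Pr\big(R_1(t)\cup\dots\cup R_m(t)\big)$$

for some rectangles, which may depend on one another in any way.

For $s<t$, a rectangle loses probability mass $U(s)(V(s)-V(t))$ and gains mass $(U(t)-U(s))V(t)$. So an $m$-covered function is Lipschitz, with total variation at most $2m$.

Call $[s,t]$ *rough* for $g$ if $g(s),g(t)\le1/8$ and

$$\int_s^t(-g'/g)^+>\log\frac1{g(t)}.\tag{5}$$

Inequality (5) is equivalent to $\int_s^t(g'/g)^+>\log(1/g(s))$. Roughness is therefore unchanged by reversing time.

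**Lemma A.3** *An $m$-covered function has at most $3143m$ rough intervals with disjoint interiors.*

**Proof** Put $\nu(s)=1+\log(1/s)$. On $(0,1]$, the function $s\nu(s)$ is nondecreasing and at most $2\sqrt s$. Write $g_\ell=U_\ell V_\ell$.

*Step 1: a budget for each rectangle.* Choose a crossing time $\tau_\ell\in[0,L]$ such that $U_\ell\le V_\ell$ before it and $U_\ell\ge V_\ell$ after it. Let

$$M_\ell=\min\{U_\ell(\tau_\ell),V_\ell(\tau_\ell)\},\qquad w_\ell=\nu(M_\ell).$$

Then $U_\ell\le M_\ell\le V_\ell$ before $\tau_\ell$, and $V_\ell\le M_\ell\le U_\ell$ after it. In particular, $w_\ell\le\nu(g_\ell(t))$ for all $t$.

Define $e_\ell=-V_\ell'/V_\ell$ before $\tau_\ell$, and $e_\ell=U_\ell'/U_\ell$ after it. The integral of $e_\ell$ on either side of $\tau_\ell$ is at most $w_\ell$. Hence

$$\lambda=\sum_\ell e_\ell/w_\ell\quad\text{satisfies}\quad\int_0^L\lambda\le2m.$$

Also, whenever $t$ lies between $s$ and $\tau_\ell$, in either order,

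$$\nu(g(t))\le\nu(g_\ell(t))\le\nu(g_\ell(s))+w_\ell\le2\nu(g_\ell(s)).\tag{6}$$

*Step 2: clean intervals.* An interval is *clean* if its interior contains no crossing time. On such an interval, rectangle $\ell$ is *early* if the interval precedes $\tau_\ell$, and *late* otherwise. Let $P$ and $Q$ be the probabilities of the unions of the early and of the late rectangles. Each is either positive throughout or identically zero, and

$$\max(P,Q)\le g\le P+Q.$$

Put $E_P=\sum_{\text{early}}g_\ell e_\ell$ and $E_Q=\sum_{\text{late}}g_\ell e_\ell$. The early union loses mass at rate at most $E_P$. The late union gains mass at rate at most $E_Q$, and so loses mass at rate at most $E_Q-Q'$. Thus, almost everywhere,

$$-P'\le E_P,\qquad Q'\le E_Q,\qquad -g'\le E_P+(E_Q-Q').\tag{7}$$

For early $\ell$ we have $g_\ell w_\ell\le g_\ell\nu(g_\ell)\le P\nu(P)$, and similarly for late $\ell$. So, when $P$ and $Q$ respectively are positive,

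$$(\log\nu(P))'\le\lambda,\qquad(\log\nu(Q))'\ge-\lambda.\tag{8}$$

*Step 3: blocks.* Group the rough intervals into consecutive pairs, leaving at most one over. Call the convex hull of a pair a *block*. Discard the blocks that are not clean and those on which $\int\lambda>1/768$. At most $m+1536m$ blocks are discarded.

In each remaining block choose a point $y$ separating its two rough intervals. Call the block *forward* if $P(y)\ge Q(y)$. Reversing time interchanges $P$ and $Q$ and preserves $\lambda$ and roughness. It therefore suffices to show that at most $17m$ blocks are forward. There are then at most $1571m$ blocks, and at most $3142m+1$ rough intervals.

*Step 4: each forward block has a witness.* Let $z$ be the right end of a forward block, and put $Y=\nu(g(y))$ and $Z=\nu(g(z))$. We claim that some $\ell$ and some $t\in[y,z]$ satisfy

$$128Z\le w_\ell\le\nu(g_\ell(t))\le4Y.\tag{9}$$

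Since $P(y)\ge g(y)/2$, the number $p=\min_{[y,z]}P$ is positive. Let $\kappa$ be the maximum of $w_\ell\min\{1,g_\ell(t)/p\}$ over all $\ell$ and all $t\in[y,z]$. On this interval,

$$\frac{E_P}P+\frac{E_Q}{\max(p,Q)}\le\kappa\lambda.$$

Both terms in the last bound of (7) are nonnegative. Also $g\ge P$ and $g\ge\max(p,Q)$. Hence

$$(-g'/g)^+\le\kappa\lambda-\frac{Q'}{\max(p,Q)}.$$

Because $Q(y)\le P(y)$, the last term contributes to the integral over $[y,z]$ at most

$$\int_0^{P(y)}\frac{ds}{\max(p,s)}=1+\log\frac{P(y)}p\le1+\int_y^z\frac{E_P}P\le1+\frac\kappa{768}.$$

The interval $[y,z]$ contains a rough interval ending at $z$, so (5) gives $Z-1<1+\kappa/384$. Since $g(z)\le1/8$, we have $Z>3$, and therefore $\kappa>128Z$.

Take $\ell$ and $t$ attaining $\kappa$. Then $w_\ell\ge\kappa$, and

$$2p\le\kappa p\le w_\ell\,g_\ell(t)\le2\sqrt{g_\ell(t)}.$$

Thus $\nu(g_\ell(t))\le2\nu(p)$. By (8),

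$$\nu(p)\le e^{1/768}\nu(P(y))\le e^{1/768}(Y+\log2)\le2Y.$$

This proves (9).

*Step 5: there are few returns.* Number the forward blocks from left to right, with data $y_k,z_k,Y_k,Z_k,\ell_k,t_k$. By (9), $Y_k\ge32Z_k$. Call $k\ge2$ a *return* if $Y_k\ge4Z_{k-1}$. We show that there are at most $5m$ returns.

At most $m$ of the intervals $[y_{k-1},y_k]$ are not clean. Suppose that $k$ is a return and its interval is clean. At $z_{k-1}$, one of $P,Q$ is at least $g/2$, and so has $\nu$-value at most $2Z_{k-1}$. On the other hand,

$$\nu(P(y_k))\ge Y_k\ge4Z_{k-1},\qquad\nu(Q(y_{k-1}))\ge Y_{k-1}\ge4Z_{k-1}.$$

In either case, (8) shows that $\int\lambda\ge\log2>1/2$ over the interval. This can happen at most $4m$ times.

*Step 6: late witnesses.* Consider the blocks whose witness is late. Set aside the first such block for each rectangle, at most $m$ in all. For any other such block $k$, we have $\tau_{\ell_k}\le y_{k-1}\le t_k$. By (6) and (9), $Y_{k-1}\le8Y_k$. Hence $Y_k\ge4Z_{k-1}$, and $k$ is a return. So at most $6m$ blocks have late witnesses.

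*Step 7: early witnesses.* Consider the blocks whose witness is early. Set aside the last such block for each rectangle, at most $m$ in all. For any other such block $k$, the rectangle $\ell=\ell_k$ is also the early witness of some block $k'>k$. Applying (9) to both blocks gives

$$Y_{k'}\ge w_\ell/4\ge32Z_k.$$

Let $\sigma(k)$ be the least index greater than $k$ with $Y_{\sigma(k)}\ge4Z_k$. Then $\sigma(k)\le k'$, so $t_k\le y_{\sigma(k)}\le\tau_\ell$. By (6) and (9),

$$Y_{\sigma(k)}\le8Y_k.\tag{10}$$

By minimality, every $i$ with $k<i<\sigma(k)$ satisfies

$$Y_i<4Z_k\quad\text{and hence}\quad Z_i<Z_k/8.\tag{11}$$

In particular $Z_{\sigma(k)-1}\le Z_k$, so $\sigma(k)$ is a return.

No three blocks $k_1<k_2<k_3$ can share a value $\sigma$, since (10) and (11) would give

$$Y_\sigma\le8Y_{k_3}<32Z_{k_2}<4Z_{k_1}\le Y_\sigma.$$

So at most $m+10m$ blocks have early witnesses. Together with Step 6, this gives the bound $17m$. □

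**Proof of Theorem 4.1(b)** In the binary case, put $m=2^n$. Fix finitely many successive obstructions, and let $x_0<\dots<x_L$ be the chain formed by their points.

*Passing to an interval.* Mix every conditional distribution with a small multiple of the uniform distribution. This preserves the signs. It also preserves the obstructions, since the original falls remain falls, their ratios change little, and new falls only decrease $A_j$ and $B_j$. Now identify $x_i$ with $i$ and interpolate the conditional distributions linearly. We obtain a curve on $[0,L]$, still called $f$.

*Both $f$ and $1-f$ are $m$-covered.* In the binary case, order the hidden nodes topologically and put $d$ last. For each node and each configuration of the nodes before it, take an independent uniform variable $\xi$. In that configuration the node is $1$ when $\xi$ is at most its conditional probability, which is nondecreasing in $t$. Specifying all the hidden nodes and $d$ then specifies an intersection of independent events, each growing or shrinking with $t$. This is a rectangle. Both $D$ and its complement are unions of $2^n$ of them.

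For $T_m$, generate $c\in\{0,\dots,m-1\}$ as the quantile of a uniform variable, so that $c$ is nondecreasing in $t$. Put $h_j(t)=\Pr(D\mid t,c=j)$. Let $d=1$ when $\xi\le h_c(t)$, for an independent uniform $\xi$. Since $h_j$ is nonincreasing in $j$,

$$D=\bigcup_j\big(\{\xi\le h_j\}\cap\{c\le j\}\big),\qquad\bar D=\bigcup_j\big(\{c\ge j\}\cap\{\xi>h_j\}\big).$$

*Counting.* The obstructions span intervals with disjoint interiors. On at most $48m$ of these, $f$ has variation at least $1/24$. Consider any other such interval $[s,t]$. We show that it is rough for $f$ or for $1-f$.

Either $A_j<1/2$ or $B_j<1/2$. In the first case, the inequality

$$A_j\ge1-\sum_{\text{falls}}\frac{p_{i-1}-p_i}{p_{i-1}}$$

shows that $f<1/12$ somewhere on the interval. Hence $f<1/8$ throughout, and we put $g=f$. In the second case the same argument gives $1-f<1/8$ throughout, and we put $g=1-f$.

Suppose (5) were false. Put $V(u)=\exp\big(-\int_s^u(-g'/g)^+\big)$ and $U=g/V$. Then $V$ is nonincreasing, $U$ is nondecreasing, and both lie in $[0,1]$. So $T_2$ realizes $f$ on $[s,t]$, with

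$$(\alpha,\beta,\gamma)=(0,1-V,U)\ \text{ if }g=f,\qquad(\alpha,\beta,\gamma)=(1-V,U,1)\ \text{ if }g=1-f.$$

This contradicts Theorem 3.1, so the interval is rough.

Lemma A.3 now gives $N\le48m+2\cdot3143m=6334m$. Hence $N+1\le2^{13}m$. □

### A.4 Multi-Valued Nodes and Computation

**Proof of Theorem 5.1** Generate each node as the conditional quantile of its own uniform variable, and fix these variables. If $x<y$, then the first hidden node in topological order that differs between $x$ and $y$ is larger at $y$. So the hidden configuration is lexicographically nondecreasing, and it changes at most $M-1$ times along a chain. The target can fall only at such a change. Taking expectations gives $F(f)\le M-1$.

For the converse, let $G_1\ge G_2$ be nondecreasing functions into $[0,1]$. In the band network, take $c\in\{0,1,2\}$ with $\Pr(c\ge i\mid x)=G_i(x)$. Two deterministic choices obey the signs:

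- Let $c'=1$ iff $c=2$, and let $d=1$ iff $c\ge1$ and $c'=0$. This realizes $G_1-G_2$.
- Let $c'=1$ iff $c\ge1$, and let $d=1$ iff $c=2$ or $c'=0$. This realizes $1-(G_1-G_2)$.

We now use the Jordan decomposition of $f$. Let $v(x)$ be the supremum of the summed falls over chains ending at $x$. Both $v$ and $v+f$ are nondecreasing. So is $h=\lfloor v\rfloor+\lfloor v+f\rfloor$, whose values lie in $\{0,\dots,2\lfloor F\rfloor+1\}$.

Where $h=2j$, use the first choice with $G_1=v+f-j$ and $G_2=v-j$. Where $h=2j+1$, use the second with $G_1=v-j$ and $G_2=v+f-j-1$. Thus the band network realizes $f$ on every level set. Lemma A.2 adds $\lceil\log_2(\lfloor F\rfloor+1)\rceil+1$ binary nodes to it. □

**Proof of Theorem 5.2**

*(a):* By Theorem 5.1, $F(f)\le5$, so $f$ has variation at most $11$ along any chain. Clip $f$ to $[\varepsilon,1-\varepsilon]$, obtaining $\tilde f$. This does not increase the variation.

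On an obstruction of $\tilde f$, put $q=\min\tilde f$ and $r=\min(1-\tilde f)$. If $q+r<1/2$, the variation on the obstruction exceeds $1/2$. Otherwise $\max(q,r)\ge1/4$. Since $J$ is symmetric and increasing in each argument, (4) then shows that the variation exceeds

$$J(\varepsilon,\tfrac14)\ge\varepsilon\log\frac1{4\varepsilon}\ge\frac\varepsilon2\log\frac1\varepsilon.$$

Hence $N(\tilde f)\le22/(\varepsilon\log(1/\varepsilon))$, and Theorem 4.1(a) applies.

*(b):* Let $f$ alternate $0,4\varepsilon,0,4\varepsilon,\dots,0$, with $k=\lfloor1/(4\varepsilon)\rfloor$ peaks. Its cumulative rise and cumulative fall are at most $1$, so they serve as $G_1$ and $G_2$ in the band network.

Any $\tilde f$ within $\varepsilon$ of $f$ has $k$ falls, each with ratio at most $1/3$ and size at least $2\varepsilon$. Put $a=\lceil\log(1/\varepsilon)\rceil$. Any $a+1$ consecutive falls form an obstruction: the first $a$ give $A_j\le3^{-a}\le\varepsilon$, and the last gives $B_j\le1-2\varepsilon$. Thus $N(\tilde f)+1\ge k/(a+1)$, and Theorem 4.1(b) applies.

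*The infinite curve:* Here $f(2i)=2^{-i-1}$ and $f(2i+1)=2^{-i-3}$. The initial value plus the total rise is $3/4$. So the band network realizes $f$, with $G_2$ the cumulative fall and $G_1=f+G_2$.

Starting at index $2i$, the first $i+2$ falls give $A_j=2^{-2i-4}$. The next fall has size $\frac34\,2^{-2i-3}>A_j$, so it completes an obstruction. An obstruction therefore starts at every even index, and $N(f)=\infty$. By Theorem 4.1(b), no binary response network realizes $f$. □

**Proof of Proposition 6.1** Run recursion (3) along $X$. Whenever it fails on the step into a point, record that point and restart there with $b=0$. By the proof of Theorem 3.1, each segment from a start to the next recorded point is an obstruction. So $N(f)$ is at least the number of recorded points.

Without its final point, such a segment satisfies (2) on consecutive pairs. The construction of Lemma A.1 then realizes $f$ on it, so it contains no obstruction. The same holds for the segment following the last start. Hence an obstruction from $x$ to $y$ has a recorded point in $(x,y]$. Successive obstructions give distinct recorded points, so their number equals $N(f)$. □
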